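# Distributed Algorithms for the Global Optimal Controller of Nonlinear Multi-Agent Systems: Convergence Rates from a Classical HJB Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon optimal control of $N$ control-affine agents with private dynamics and a quadratic cost coupled along the communication graph. Li et al. recently gave a distributed scheme, without a convergence rate, assuming that the Hamilton-Jacobi-Bellman (HJB) equation has a $C^1$ solution. Under this assumption, for dynamics of linear growth with locally Lipschitz Jacobians, we prove that a gradient iteration reaches the global optimum. Each agent integrates only its own state and costate. The cost gap is $o(1/k)$, and convergence is geometric for almost every initial state. For uniformly bounded data on graphs of subexponential growth, a local reset step gives a gap per agent of at most $C/k$, with $C$ independent of $N$ and of the HJB solution. If the gradient of that solution is also Lipschitz uniformly in $N$, every agent attains accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ communication rounds, independently of $N$. This order is optimal. Neither convexity nor a short horizon is assumed. A randomized variant converges almost surely to the set of optimal controls without any HJB regularity.

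## 1. Introduction

Cooperating vehicles, robots and generators are usually nonlinear, and their owners are often unwilling to pool their models. Their joint optimal controller is described by an HJB equation whose dimension grows with the number of agents. It is natural to ask whether the agents can reach the global optimum by local computation, and how many exchanges this takes.

In the centralized setting, the adjoint gradient method [2] avoids the HJB equation, but in general it finds only stationary controls. Caroff and Frankowska [3] related the sufficiency of Pontryagin's conditions to the absence of shocks and to $C^1$ regularity of the value function. Abhijeet et al. [4] used characteristics to argue, without rates, that trajectory optimizers find the global minimum. Roulet et al. [5] obtained global rates in discrete time for gradient-dominated costs, under a surjectivity condition on the linearized dynamics. Daudin and Delarue [6] proved a local Polyak-Łojasiewicz inequality for generic initial data in an entropic mean-field control problem.

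In the distributed setting, Guo et al. [7] used the locality of the adjoint equations and proved superlinear convergence under strong convexity. The sensitivity-based method surveyed in [8] converges linearly for sufficiently short horizons. Locality estimates independent of the network size are known for linear quadratic problems [9], near local solutions satisfying uniform second-order conditions [10], and for a one-node perturbation of the zero solution of a nonlinear problem [11].

The closest work is that of Li, Yang, Zhang, Li and Xu [1], who assume that the HJB equation has a $C^1$ solution. In their scheme, every agent solves partial differential equations in the joint state of all agents, inside two nested loops. Their Theorem 1 states that each agent's estimates of the optimal state, velocity, running cost and value converge. It gives no rate, and their inner loop cannot converge geometrically (Remark 2).

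In this paper we turn that qualitative assumption into quantitative guarantees, with a single loop and no partial differential equation. For $C^1$ dynamics of linear growth, the contributions are as follows.

1. **Rates on every graph (Theorem 1).** With a $C^1$ HJB solution and locally Lipschitz Jacobians, the local gradient iteration converges to the global optimum with cost gap $o(1/k)$. It converges geometrically for almost every initial state.
2. **Rates independent of the network size (Theorem 2).** Suppose in addition that the data are uniformly bounded and the graph has subexponential growth. With a local reset step, the gap per agent is at most $C/k$, where $C$ depends neither on $N$ nor on the HJB solution. If the gradient of that solution is Lipschitz uniformly in $N$, every agent needs only $O(\log(1/\varepsilon))$ rounds.
3. **A matching lower bound (Theorem 3).** No algorithm improves the order $\log(1/\varepsilon)$ on this class.
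4. **Removal of the HJB assumption (Theorem 4).** A randomized variant converges almost surely to the set of optimal controls. When the optimal control is unique, it yields all four limits of [1, Theorem 1] (Corollary 1). This covers the vehicle example of [1], whose HJB equation turns out to have no global $C^1$ solution.

The gradient iteration and the optimality of extremals under a $C^1$ value function are classical, as is the passage from gradient dominance to rates [12]. The new ingredients are a gradient dominance inequality derived from the mere existence of a $C^1$ solution, and the bounds that make it uniform in $N$. Theorem 2 is the principal result. We know of no earlier size-independent rate to the global optimum under such hypotheses.

Section 2 formulates the problem, and Section 3 describes the optimal controller. Section 4 presents the algorithm and the theorems. Section 5 treats the vehicle example. The longer proofs are in the appendices.

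**Notation.** A prime denotes transposition, $|\cdot|$ is the Euclidean or induced norm, and $|y|_{\max}=\max_i|y_i|$ for a block vector. For functions of time, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product, and $\|\cdot\|_\infty$ is the supremum norm. The communication graph is undirected and connected, with neighbor sets $\mathcal N_i$, unweighted adjacency matrix $\mathcal A$ and Laplacian $\mathcal L$. The set of agents within distance $d$ of $i$ is $B_d(i)$, and $\#S$ is the size of $S$. A sequence tends to zero *geometrically* if it is bounded by $Cq^k$ with $q<1$. All constants may depend on the dimensions $n,m$ of a single agent.

## 2. Problem formulation

We use the model of [1]. Agent $i\in\{1,\dots,N\}$ obeys
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad x_i(0)=x_{i0},\qquad t\in[0,T],\tag{1}$$
with $x_i(t)\in\mathbb R^n$ and $u_i\in L^2(0,T;\mathbb R^m)$. We write $x,u,f$ for the stacked vectors and $g=\operatorname{diag}\{g_i\}$. The cost is
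$$J(x_0,u)=\int_0^T l(x,u)\,dt,\qquad l(x,u)=\tfrac12(x'Qx+u'Ru).\tag{2}$$
The matrices $Q\succeq0$ and $R\succ0$ are symmetric, and their blocks $Q_{ij},R_{ij}$ vanish unless $j\in B_1(i)$. We abbreviate $J(u)=J(x_0,u)$ and $J^*=\inf_uJ(u)$.

**Information structure.** Agent $i$ holds $x_{i0},f_i,g_i$ and the $i$th block rows of $Q$ and $R$. It may also know these data for its neighbors. In one *round*, every agent sends one message to each neighbor. All rounds take place before the control is applied. As in [1], design parameters such as step sizes are agreed in advance.

**Problem 1.** Under this information structure, compute at each agent its component of a global minimizer of (2) subject to (1), and bound the error in terms of the number of iterations.

Each result below states which of the following assumptions it uses.

**Assumption 1.** The functions $f_i,g_i$ are $C^1$ and grow at most linearly.

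**Assumption 2.** The Jacobians of $f_i,g_i$ are locally Lipschitz.

**Assumption 3.** There is $V\in C^1([0,T]\times\mathbb R^{nN})$ with
$$\partial_tV+\min_u\{\nabla V'(f+gu)+l(x,u)\}=0,\qquad V(T,\cdot)=0,\tag{3}$$
where $\nabla$ is the gradient in $x$.

**Assumption 4.** There are $b\ge1$ and a sequence of positive integers $\beta(d)$ with $\beta(d)^{1/d}\to1$ such that, for all $i$ and $d$:

- $|x_{i0}|$, $|f_i(0)|$ and $\sup|g_i|$ are at most $b$;
- the Jacobians of $f_i,g_i$ are bounded by $b$ and are $b$-Lipschitz;
- $\sum_j|Q_{ij}|\le b$, $\sum_j|R_{ij}|\le b$ and $R\succeq b^{-1}I$;
- $\#B_d(i)\le\beta(d)$.

**Remark 1.** Assumptions 1 and 3 are the setting of [1], whose proof invokes uniform Lipschitz continuity of the system functions. Assumption 2 is additional, and holds for all $C^2$ models. Assumption 4 implies Assumptions 1 and 2, and serves to compare networks of different sizes. Its graph condition covers chains, grids, and formations with bounded communication range and a minimum spacing.

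## 3. Preliminaries on global optimal controller

Let $A_i(x_i,u_i)$ be the Jacobian of $f_i(x_i)+g_i(x_i)u_i$ in $x_i$. Define the costate and the residual by
$$-\dot p_i=A_i(x_i,u_i)'p_i+\sum_{j\in B_1(i)}Q_{ij}x_j,\qquad p_i(T)=0,\tag{4}$$
$$r_i=\sum_{j\in B_1(i)}R_{ij}u_j+g_i(x_i)'p_i.\tag{5}$$

An *arc* on $[\tau,T]$ is a triple $(x,p,u)$ that satisfies (4) and the differential equation in (1) there. It is an *extremal* if $r=0$. In that case $u=-R^{-1}g(x)'p$, so $(x,p)$ solves an autonomous differential equation, the Hamiltonian system. Under Assumption 2 this system is locally Lipschitz, and an extremal is determined by $(x,p)$ at any one time. We write $J_\tau(y,u)$ for the cost on $[\tau,T]$ from the state $y$.

**Lemma 1.** *Let Assumption 1 hold.*

*(i) $J_\tau$ is continuously differentiable with gradient $(p(\tau),r)$. The map $u\mapsto(x,p)$ is continuous from $L^2$ to the supremum norm.*

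*(ii) Every minimizing sequence has a subsequence converging in $L^2$ to an optimal control. Optimal arcs are extremals.*

*(iii) Every bounded sequence of controls with $\|r^k\|\to0$ has a subsequence converging in $L^2$ to the control of an extremal.*

**Proof.** The gradient is given by the classical adjoint formula [2]. Let $u^k\to u$ weakly. By Gronwall's inequality, $x^k$ and $p^k$ are bounded, with derivatives bounded in $L^2$. They are therefore precompact in the supremum norm. Since (1) and (4) are affine in the control, their only limit point is the pair $(x,p)$ of $u$. This gives the continuity in (i).

A minimizing sequence is bounded, so we may assume that it converges weakly. By lower semicontinuity its limit $u$ is optimal, and $\langle u^k,Ru^k\rangle\to\langle u,Ru\rangle$. Hence the convergence is strong. At a minimizer, $r=0$ by (i).

For (iii), take a weakly convergent subsequence and use $u^k=R^{-1}(r^k-g(x^k)'p^k)$. ∎

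The next lemma is essentially known; see [3] and [16]. We prove it under the present hypotheses.

**Lemma 2.** *Under Assumptions 1–3, every extremal $(X,P,U)$ on $[\tau,T]$ is optimal from $X(\tau)$, and*
$$P(t)=\nabla V(t,X(t)),\qquad J_\tau(X(\tau),U)=V(\tau,X(\tau)).\tag{6}$$
*Consequently $V$ is the optimal cost, and exactly one extremal starts from each initial state.*

**Proof.** Put $\mu(t,x)=-R^{-1}g(x)'\nabla V(t,x)$. By (3), along every arc,
$$\tfrac{d}{dt}V(t,x)+l(x,u)=\tfrac12(u-\mu)'R(u-\mu)\ge0.\tag{7}$$
Thus $J_s(y,u)\ge V(s,y)$ for all $s,y,u$.

By Peano's theorem, the equation $\dot Y=f(Y)+g(Y)\mu(t,Y)$ with $Y(T)=X(T)$ has a maximal backward solution on some interval $I\subseteq[\tau,T]$. Fix $s\in I$ with $s<T$. By (7), the nonnegative function $(y,u)\mapsto J_s(y,u)-V(s,y)$ vanishes at $(Y(s),\mu(\cdot,Y))$. Its gradient vanishes there too. Hence this arc is an extremal, and its costate at time $s$ is $\nabla V(s,Y(s))$.

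This extremal has the same terminal data as $(X,P)$, so the two agree on $I$. In particular $Y$ is bounded, and maximality gives $I=[\tau,T]$. This proves (6) and optimality. An extremal exists from every initial state by Lemma 1, and (6) fixes its initial costate. ∎

## 4. Main result

Start from $u^0=\bar u^0=0$, and fix a step size $0<\eta\le1/|R|$. Given $u^k$, let $x^k,p^k,r^k$ be defined by (1), (4) and (5). Agent $i$ computes
$$v_i^k=u_i^k-\eta r_i^k,\qquad \bar u_i^{k+1}=\bar u_i^k-\eta\Big[\sum_{j\in B_1(i)}R_{ij}\bar u_j^k+g_i(x_i^k)'p_i^k\Big].\tag{8}$$
The auxiliary control $\bar u^k$ is used only to obtain convergence uniformly in time. The next iterate is given by one of three rules.

**Rule A (plain).** Set $u^{k+1}=v^k$. In this case $\bar u^k=u^k$, and an iteration takes one round.

**Rule B (reset).** The parameters are $\theta\in(0,1)$, $M>0$ and an integer $\rho\ge1$. The agents are colored in advance so that any two of the same color are more than $2\rho$ apart. Under Assumption 4, greedy coloring needs at most $\beta(2\rho)$ colors.

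Put $v=v^k$, and write $e(S)=\sum_{j\in S}\|v_j\|^2$ for the current $v$. Take the colors in turn. Each agent $i$ of the current color with $\|v_i\|>M$ finds the least $d<\rho$ such that
$$e(B_d(i))>\theta\,\big[e(B_{d+1}(i))+b^2\,\#B_{d+1}(i)\big].\tag{9}$$
All agents $j\in B_d(i)$ then set $v_j=0$. After the last color, set $u^{k+1}=v$.

Appendix C shows that such a $d$ always exists for the parameters chosen there. An iteration takes at most $\nu=1+2\rho\beta(2\rho)$ rounds. The extra rounds carry only the scalars $\|v_j\|^2$ and reset signals.

**Rule C (exploration).** Each agent draws $w_i^k$ from a fixed distribution that gives positive probability to every ball in $L^2$, such as that of a Brownian path. The draws are independent over $i$ and $k$. Let $u^{k+1}$ be whichever of $u^k,v^k,w^k$ has the least cost. Each cost is a sum of local terms, which are added along a spanning tree. This rule uses the random search principle of Solis and Wets [14].

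When the optimal arc $(x^*,p^*,u^*)$ is unique, we measure the error of the worst agent by
$$E_k=\max_i\big(\|u_i^k-u_i^*\|+\|\bar u_i^k-u_i^*\|_\infty+\|x_i^k-x_i^*\|_\infty+\|p_i^k-p_i^*\|_\infty\big).$$
The cost gap is $G_k=J(u^k)-J^*$.

**Theorem 1.** *Let Assumptions 1–3 hold. For every $x_0$ there is $\eta_0>0$ such that Rule A with $\eta\le\eta_0$ gives*
$$E_k\to0,\qquad G_k=o(1/k).$$
*For Lebesgue-almost every $x_0$, both $E_k$ and $G_k$ tend to zero geometrically.*

**Proof.** See Appendix B. ∎

The constants in Theorem 1 depend on the network. The next theorem removes the dependence on its size.

**Theorem 2.** *Let Assumptions 3 and 4 hold. There are parameters $\eta,\theta,M,\rho$ and constants $C,\bar M$, depending only on $(b,\beta,T)$, for which Rule B has the following properties.*

*(i) For all $k\ge1$,*
$$\frac{J(u^k)-J^*}{N}\le\frac Ck.\tag{10}$$

*(ii) If $\nabla V(0,\cdot)$ is $K$-Lipschitz on $\{|y|_{\max}\le\bar M\}$, then*
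$$E_k+\frac{J(u^k)-J^*}{N}\le C_Kq^k,\tag{11}$$
*where $C_K$ and $q<1$ depend only on $(b,\beta,T,K)$.*

*(iii) Suppose that $g_ig_i'\succeq b^{-1}I$ for all $i$, and that $V$ extends to a $C^1$ solution of (3) on $[-\delta,T]\times\mathbb R^{nN}$ for some $\delta>0$. Then the hypothesis of (ii) holds with $K$ depending only on $(b,\beta,T,\delta)$.*

**Proof.** See Appendix C. ∎

Parts (i) and (iii) need only the existence of $V$, and no bound on it. Under (ii) or (iii), all agents reach accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ rounds, whatever $N$ is. This order cannot be improved.

**Theorem 3.** *Consider scalar agents $\dot x_i=u_i$ on a cycle with $N\ge2k+4$, and let $Q=\mathcal L$, $R=I$ and $\gamma=\pi/(2T)$. For every deterministic or randomized algorithm using $k$ rounds, there is $x_0\in\{\pm1\}^N$ for which its output $u$ satisfies*
$$\frac{\mathbb E\,J(u)-J^*}{N}\ge\frac{\mathbb E\|u-u^*\|^2}{2N}\ge\frac{\gamma^4}{T}(\gamma^2+2)^{-2k-6}.$$
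*These problems satisfy the hypotheses of Theorem 2(iii) with $b=4$, $\beta(d)=2d+1$ and any $\delta>0$.*

**Proof.** The last assertion follows from the Riccati equation. The first inequality holds because $J$ is quadratic with Hessian at least $I$.

The optimal control satisfies $\ddot u^*=\mathcal Lu^*$, $\dot u^*(0)=\mathcal Lx_0$ and $u^*(T)=0$. Let $\varphi(t)=\sqrt{2/T}\cos\gamma t$, so that $\|\varphi\|=1$. Two integrations by parts give
$$\int_0^Tu^*\varphi\,dt=\sqrt{2/T}\,\big[\gamma^2(\gamma^2I+\mathcal L)^{-1}-I\big]x_0.$$
Moreover,
$$(\gamma^2I+\mathcal L)^{-1}=\sum_{d\ge0}(\gamma^2+2)^{-d-1}\mathcal A^d.$$
Hence, if $j$ is at distance $k+2$ from $i$, the coefficient of $x_{j0}$ in $\langle u_i^*,\varphi\rangle$ is at least $c=\sqrt{2/T}\,\gamma^2(\gamma^2+2)^{-k-3}$.

Choose the initial states as independent uniform signs. After $k$ rounds, $u_i$ depends only on the initial states in $B_{k+1}(i)$ and on the randomness of the algorithm. Conditioning on everything except $x_{j0}$ gives $\mathbb E\|u_i-u_i^*\|^2\ge c^2$. Sum over $i$, and select an $x_0$ whose error is at least the average. ∎

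To apply its control, an agent needs only its own component. Theorem 1 of [1] also provides every agent with global quantities, and these can be recovered by dynamic average consensus [15]. Put
$$l_i^k=\tfrac12\sum_{j\in B_1(i)}\big[(x_i^k)'Q_{ij}x_j^k+(\bar u_i^k)'R_{ij}\bar u_j^k\big].$$
Let $\zeta_i^k(t)$ consist of $x_i^k$ and $f_i(x_i^k)+g_i(x_i^k)\bar u_i^k$, each placed in block $i$ of an otherwise zero vector in $\mathbb R^{nN}$, together with $l_i^k(t)$ and $\int_t^Tl_i^k$. For $\kappa>\max_i\#\mathcal N_i$, set $z_i^0=N\zeta_i^0$ and
$$z_i^{k+1}=z_i^k+\frac1\kappa\sum_{j\in\mathcal N_i}(z_j^k-z_i^k)+N(\zeta_i^{k+1}-\zeta_i^k).$$

**Corollary 1.** *Under Assumption 1, if $E_k\to0$, then for every $i$, uniformly in $t$,*
$$z_i^k(t)\to\Big(x^*(t),\ \dot x^*(t),\ l(x^*(t),u^*(t)),\ \int_t^Tl(x^*,u^*)\,ds\Big).$$
*If $E_k\to0$ geometrically, this convergence is geometric, at a rate that may depend on the graph. The last component is the optimal cost-to-go.*

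**Proof.** The average of the $z_i^k$ equals $\sum_i\zeta_i^k$, which is within $O(E_k)$ of the stated limit. The matrix $I-\mathcal L/\kappa$ is a strict contraction on vectors of zero average. The deviations from the average therefore obey a stable linear recursion with input $O(E_k+E_{k+1})$. ∎

Finally, exploration makes Assumption 3 unnecessary.

**Theorem 4.** *Let Assumption 1 hold, and use Rule C. Almost surely, $G_k\to0$ and the $L^2$ distance from $u^k$ to the set of optimal controls tends to zero. If the optimal control is unique, then $E_k\to0$ almost surely.*

*If Assumption 2 also holds, then for almost every $x_0$ the optimal control is unique and, for sufficiently small $\eta$, both $E_k$ and $G_k$ almost surely tend to zero geometrically, with a random prefactor.*

**Proof.** See Appendix B. ∎

The procedure is summarized as follows.

> **Algorithm 1 (agent $i$).** Set $u_i^0=\bar u_i^0=0$. For $k=0,1,2,\dots$:
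> 1. Integrate (1) forward with the control $u_i^k$.
> 2. Exchange $(x_i^k,u_i^k,\bar u_i^k)$ with the neighbors.
> 3. Integrate (4) backward, and evaluate (5) and (8).
> 4. Obtain $u_i^{k+1}$ from Rule A, B or C.

**Remark 2.** The inner loop of [1] cannot converge geometrically when $N\ge2$ and $x_0\ne0$. In the notation of that paper, let $\epsilon_s=\max_i|x_{i,s}^k(0)-x_0|$. Its recursion (13), evaluated at $t=0$, gives
$$\delta_s|\mathfrak x_{i0}-x_0|\le\epsilon_s+(1+\delta_s+2N/\kappa)\,\epsilon_{s-1}.$$
Here $\mathfrak x_{i0}\ne x_0$, and the step sizes $\delta_s$ are bounded with $\sum_s\delta_s=\infty$. Hence $\sum_s\epsilon_s=\infty$.

**Remark 3.** The hypotheses of Theorem 2(iii) allow coupled problems that are nonconvex in the control, for every horizon. Take $\dot x_i=-\tanh x_i+u_i$, $Q=I+\mathcal L$ and $R=I$ on a chain. With $\Psi(x)=\sum_i\log\cosh x_i$,
$$J=\tfrac12\int_0^T\Big[|\dot x|^2+x'Qx+\sum_i\tanh^2x_i\Big]dt+\Psi(x(T))-\Psi(x_0).$$
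Since $(\tfrac12\tanh^2)''\ge-\tfrac13$, both the potential and $\Psi$ are convex, with bounded Hessians. The Riccati equation along characteristics then has a bounded solution on every finite horizon, so $V$ is smooth.

On the other hand, the second variation of $J$ in $u_i$ contains the term $\int p_if_i''(x_i)(\delta x_i)^2dt$. Hold $x_i=1$ on $[T/2,T]$, and hold a neighbor at a large positive value there. For a fixed nonzero variation supported in this interval, that term tends to $-\infty$ while the others are unchanged. Thus $J$ is not convex in $u$.

**Remark 4.** The results have the following limits.

- The constants in Theorem 2 grow rapidly with $b$ and $T$.
- Theorem 4 gives no bound on the time spent before the geometric phase begins.
- As in [1, Theorem 2], the output approximates the optimal controller along the optimal trajectory.
- The models $f_i,g_i$ are never transmitted, but no formal privacy guarantee is claimed.

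## 5. Application to the multi-UGV system

The example in [1] has five unmanned ground vehicles (UGVs). Each state consists of a planar position and a heading $\vartheta_i$, and
$$f_i=0,\qquad g_i=\begin{bmatrix}\cos\vartheta_i&0\\ \sin\vartheta_i&0\\0&1\end{bmatrix},\qquad Q=2\mathcal L\otimes I_3,\qquad R=0.01I.$$
Assumptions 1 and 2 hold. We show that Assumption 3 fails for every $T>0$.

Choose $y\in\mathbb R^5$ with $y'\mathcal Ly>0$, and let $x_{i0}=(0,\lambda y_i,0)'$. For $u=0$, the costate is $p(t)=(T-t)Qx_0$. Only the second component of each $p_i$ can be nonzero, so $g_i'p_i=0$. Thus $u=0$ is the control of an extremal.

Now let all vehicles turn together through $\pi/2$ during $[0,T/2]$, and then drive with speeds $-\epsilon\lambda y_i$. Relative to $u=0$, the cost changes by
$$-\lambda^2\big[\tfrac14\epsilon T^2\,y'\mathcal Ly-O(\epsilon^2)\big]+O(1),$$
where the remainders do not depend on $\lambda$. This is negative for small $\epsilon>0$ and then large $\lambda$. The extremal is not optimal, so by Lemma 2 equation (3) has no $C^1$ solution on $[0,T]\times\mathbb R^{15}$.

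Rule A stays at $u=0$ for these initial states, so Assumption 3 cannot be dropped from Theorem 1. Theorem 4 does apply. Almost surely, Rule C approaches the optimal cost from any given initial formation. For almost every formation and small $\eta$, it does so geometrically.

## Appendix A. Stability estimates and gradient dominance

An arc on $[\tau,T]$ is called *$M$-bounded* if $|x_i(\tau)|\le M$ and $\|u_i\|\le M$ for every $i$. For two arcs, $\Delta$ denotes a quantity of the second minus that of the first, and undecorated symbols refer to the first.

**Lemma 3.** *Let Assumptions 1 and 2 hold. For each $M\ge1$ there is $L=L(M)\ge M$, nondecreasing in $M$, such that any two $M$-bounded arcs on any $[\tau,T]\subseteq[0,T]$ satisfy*
$$\|x_i\|_\infty+\|p_i\|_\infty+\|r_i\|\le L\quad\text{for all }i,\tag{A.1}$$
$$\big|\Delta J_\tau-p(\tau)'\Delta x(\tau)-\langle r,\Delta u\rangle\big|\le L\big(|\Delta x(\tau)|^2+\|\Delta u\|^2\big),\tag{A.2}$$
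*and, for $s\in\{\tau,T\}$,*
$$\|\Delta x\|_\infty+\|\Delta p\|_\infty+\|\Delta u\|\le L\big(|\Delta x(s)|+|\Delta p(s)|+\|\Delta r\|\big).\tag{A.3}$$
*Under Assumption 4, $L$ depends only on $M,b,T$.*

**Proof.** Constants $C$ have the dependence stated for $L$. Under Assumption 4, symmetry and the row sum bounds give $|Q|,|R|\le b$.

Since $\int(1+|u_i|)\,dt\le C$, Gronwall's inequality bounds first $x_i$ and then $p_i$. This gives (A.1). Subtracting the equations of the two arcs yields
$$|\Delta\dot x_i|\le C(1+|u_i|)|\Delta x_i|+C|\Delta u_i|,$$
$$|\Delta\dot p_i|\le C(1+|u_i|)(|\Delta x_i|+|\Delta p_i|)+C|\Delta u_i|+|(Q\Delta x)_i|.$$
We apply Gronwall's inequality to each agent before summing, which keeps the constants independent of $N$. Using $\Delta p(T)=0$, we obtain
$$\begin{aligned}\|\Delta x_i\|_\infty&\le C\big(|\Delta x_i(\tau)|+\|\Delta u_i\|\big),\\ \|\Delta p_i\|_\infty&\le C\big(\|\Delta x_i\|_\infty+\|\Delta u_i\|+\|(Q\Delta x)_i\|\big).\end{aligned}\tag{A.4}$$
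Squaring and summing shows that the gradient $(p(\tau),r)$ is $C$-Lipschitz in $(x(\tau),u)$ on the convex set of $M$-bounded data. This proves (A.2).

Next let $\phi_i=|\Delta x_i|+|\Delta p_i|$ and $\phi=(\sum_i\phi_i^2)^{1/2}$. Gronwall's inequality from time $s$ gives
$$\phi_i(t)\le C\phi_i(s)+C\Big|\int_s^t\big(|\Delta u_i|+|(Q\Delta x)_i|\big)\Big|.$$
By (5), $|\Delta u|\le C(|\Delta r|+\phi)$. Minkowski's inequality therefore yields
$$\phi(t)\le C\phi(s)+C\Big|\int_s^t(|\Delta r|+\phi)\Big|.$$
One more application of Gronwall's inequality bounds $\phi$, and hence $\Delta u$. This proves (A.3). ∎

The *companion* of an arc $(x,p,u)$ is the extremal $(X,P,U)$ with $X(T)=x(T)$. It is obtained by solving the Hamiltonian system backward, and is used only in the analysis.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and fix $M\ge1$. There are $\epsilon,C>0$ with the following property. If an $M$-bounded arc on $[0,T]$ has $\|r\|\le\epsilon$, then its companion exists on $[0,T]$, is $(M+1)$-bounded, and satisfies $|X(0)-x(0)|\le C\|r\|$.*

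**Proof.** Put $M'=L(M)+1$, $C=L(M')$ and $\epsilon=1/(2C)$. On the maximal interval of the companion within $[0,T]$, define
$$\psi(\tau)=\sup_{[\tau,T]}\big(|X-x|+|P-p|\big)+\|U-u\|_{L^2(\tau,T)}.$$
This function is continuous, and $\psi(T)=0$. If $\psi(\tau)\le1$, both arcs are $M'$-bounded on $[\tau,T]$. Then (A.3) with $s=T$ gives $\psi(\tau)\le C\|r\|\le1/2$. By continuity this bound holds on the whole maximal interval. The companion cannot blow up, and the claims follow. ∎

The next lemma is the central estimate. An almost stationary control is close to its companion, and the companion is exactly optimal for a nearby initial state.

**Lemma 5 (gradient dominance).** *Let Assumptions 1–3 hold. Suppose that an arc from $x_0$, its companion, and the optimal arc from $x_0$ all exist and are $M$-bounded on $[0,T]$. Put $L=L(M)$, $y=X(0)$ and*
$$\omega=\max_{\xi\in[x_0,y]}|\nabla V(0,\xi)-\nabla V(0,x_0)|.$$
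*Then $|y-x_0|\le L\|r\|$, and*
$$J(u)-J^*\le L^3\|r\|^2+2L\omega\|r\|,\qquad \|u-u^*\|\le2L^2\|r\|+L\omega.\tag{A.5}$$

**Proof.** By (A.3) with $s=T$, we have $|y-x_0|+\|U-u\|\le L\|r\|$. Apply (A.2) with the companion as the first arc. Its residual is zero, so Lemma 2 gives
$$J(u)\le V(0,y)+\nabla V(0,y)'(x_0-y)+L^3\|r\|^2.$$
By the mean value theorem, for some $\xi\in[x_0,y]$,
$$J^*=V(0,x_0)=V(0,y)+\nabla V(0,\xi)'(x_0-y).$$
Subtracting proves the first inequality.

For the second, apply (A.3) with $s=0$ to the companion and the optimal arc. Together with (6), this gives $\|U-u^*\|\le L(|y-x_0|+\omega)$. The triangle inequality finishes the proof. ∎

The following lemma does not use Assumption 3. It is a Lipschitz version of the classical Sard argument for conjugate points; compare [16] and [6]. We use two facts from [17]. A locally Lipschitz map is differentiable almost everywhere. By the area formula, a locally Lipschitz map from an open subset of $\mathbb R^D$ to $\mathbb R^D$ sends the set where its Jacobian is undefined or singular to a null set.

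**Lemma 6.** *Under Assumptions 1 and 2, for almost every $x_0$ the optimal control $u^*$ is unique, and $\|u-u^*\|\le C\|r\|$ for some $C$ and all $u$ in an $L^2$ neighborhood of $u^*$.*

**Proof.** Let $W(y)=\min_uJ(y,u)$. Comparison with $u=0$ bounds the optimal controls locally uniformly in $y$. Since $\nabla_yJ=p(0)$, (A.1) shows that $W$ is locally Lipschitz.

Suppose $W$ is differentiable at $x_0$. For any optimal $u^*$, the function $J(\cdot,u^*)-W$ is minimal at $x_0$, so $p^*(0)=\nabla W(x_0)$. The optimal arc is therefore unique.

The terminal states $z$ whose extremal exists on $[0,T]$ form an open set, on which $\Xi(z)=X(0)$ is locally Lipschitz. For almost every $x_0$, the map $\Xi$ thus has an invertible Jacobian at every preimage of $x_0$, including $z^*=x^*(T)$. Hence
$$|z-z^*|\le C|\Xi(z)-x_0|\quad\text{for }z\text{ near }z^*.$$
If $u$ is near $u^*$, then $r$ is small and $z=x(T)$ is near $z^*$. Lemma 4 gives $|\Xi(z)-x_0|\le C\|r\|$. Finally, (A.3) with $s=T$ gives $\|u-u^*\|\le L(|z-z^*|+\|r\|)\le C\|r\|$. ∎

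**Lemma 7.** *Let $\epsilon_k=\max_i\|u_i^k-u_i^*\|$. Under Assumption 1, $\epsilon_k\to0$ implies $E_k\to0$. If Assumption 2 also holds, a bound $\epsilon_k\le cq^k$ with $q<1$ implies a geometric bound on $E_k$. Under Assumption 4, if the optimal arc and the iterates are $M$-bounded, the constants in this bound depend only on $c,q,M,\eta,b,\beta,T$.*

**Proof.** The state and costate errors are controlled by Lemma 1(i) in the first case, and by (A.4) in the others. The same then holds for $h^k=g(x^k)'p^k-g(x^*)'p^*$. With $H=I-\eta R$, equation (8) gives
$$\bar u^k-u^*=-H^ku^*-\eta\sum_{s<k}H^{k-1-s}h^s,\qquad u^*=-\eta\sum_{d\ge0}H^dg(x^*)'p^*.$$
Block row $i$ of $H^d$ is supported in $B_d(i)$. Hence the operator norm of $H^d$ for $|\cdot|_{\max}$ is at most
$$\max_i(\#B_d(i))^{1/2}\,\big(1-\eta\lambda_{\min}(R)\big)^d.$$
This decays geometrically, and uniformly in $N$ under Assumption 4. The claims follow from the two formulas above. ∎

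## Appendix B. Proofs of Theorems 1 and 4

We first establish descent under Assumptions 1 and 2. The set $\{u:J(u)\le J(0)\}$ is bounded in $L^2$, so its arcs are $M_0$-bounded for some $M_0\ge1$. Put $L=L(M_0+1)$ and $\eta_0=\min\{1/(2L),1/|R|\}$.

For $u$ in this set and $\eta\le\eta_0$, the arc of $u-\eta r$ is $(M_0+1)$-bounded by (A.1). Then (A.2) gives
$$J(u-\eta r)\le J(u)-\tfrac\eta2\|r\|^2.\tag{B.1}$$
Under Rule A or C, the iterates therefore remain in this set, and
$$G_k-G_{k+1}\ge\tfrac\eta2\|r^k\|^2.\tag{B.2}$$

**Proof of Theorem 1.** By (B.2), $\|r^k\|\to0$. Lemma 1(iii) and the uniqueness in Lemma 2 give $u^k\to u^*$. Lemma 7 then gives $E_k\to0$.

For large $k$, Lemmas 4 and 5 apply. Since $\nabla V$ is continuous, they give $G_k\le\alpha_k\|r^k\|$ with $\alpha_k\to0$. If some $G_k$ vanishes, so do all later ones. Otherwise,
$$\frac1{G_{k+1}}-\frac1{G_k}\ge\frac{G_k-G_{k+1}}{G_k^2}\ge\frac{\eta}{2\alpha_k^2}\to\infty,\tag{B.3}$$
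and hence $kG_k\to0$.

Now let $x_0$ be as in Lemma 6. For all large $k$, that lemma, (A.2) and (B.2) give
$$G_k\le L\|u^k-u^*\|^2\le C\|r^k\|^2\le\frac{2C}{\eta}(G_k-G_{k+1}).\tag{B.4}$$
Thus $G_k$ decays geometrically, and so does $\|u^k-u^*\|$. Lemma 7 completes the proof. ∎

**Proof of Theorem 4.** For each $\epsilon>0$, the set $\{J<J^*+\epsilon\}$ is open and nonempty by Lemma 1. It contains a product of balls, so each $w^k$ lies in it with the same positive probability. Almost surely, some $w^k$ does so. The costs $J(u^k)$ are nonincreasing, and letting $\epsilon\to0$ along a sequence gives $G_k\to0$ almost surely. Lemmas 1(ii) and 7 yield the rest of the first part.

For the second part, take $x_0$ as in Lemma 6 and $\eta\le\eta_0$. Then $u^k\to u^*$ almost surely. The chain (B.4) does not use Assumption 3, so it holds for all large $k$. The conclusion follows as before. ∎

## Appendix C. Proof of Theorem 2

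The total cost can be of order $N$, so by itself it bounds an individual control only by $O(\sqrt N)$. To use Lemma 5 uniformly in $N$, we need bounds for each agent along the optimal arcs, the iterates and the companions. These occupy the first three steps. Unless stated otherwise, constants depend only on $(b,\beta,T)$.

**Step 1: optimal controls.** Consider an arc on $[\tau,T]$ with $|x(\tau)|_{\max}\le a$, where $a\ge1$. Since $g_i$ is bounded, Gronwall's inequality gives $\|x_i\|\le C(a+\|u_i\|)$.

Let $e(S)=\sum_{j\in S}\|u_j\|^2$, $S=B_d(i)$ and $\partial S=B_{d+1}(i)\setminus S$. Let $\hat u$ be $u$ with its components in $S$ set to zero, and let $\hat x$ be the resulting state. A subscript $S$ or $\partial S$ means that all other components are replaced by zero. The dynamics are decoupled, and $Q,R$ couple only neighbors. The decrease in cost is therefore
$$\tfrac12\int_\tau^T\big[x_S'Qx_S-\hat x_S'Q\hat x_S+2(x_S-\hat x_S)'Qx_{\partial S}+u_S'Ru_S+2u_S'Ru_{\partial S}\big]dt.$$
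Put $D=a^2\,\#B_{d+1}(i)+e(\partial S)$, and discard the nonnegative first term. By the Cauchy-Schwarz and Young inequalities, the decrease is at least
$$\frac{e(S)}{2b}-C\sqrt{e(S)D}-CD\ge\frac{e(S)-\Lambda D}{4b},$$
where $\Lambda>0$ depends only on $b,T$. Set $\theta=\Lambda/(1+\Lambda)$. Rearranging $e(S)>\Lambda D$, we find that zeroing the controls in $B_d(i)$ strictly lowers the cost whenever
$$e(B_d(i))>\theta\big[e(B_{d+1}(i))+a^2\,\#B_{d+1}(i)\big].\tag{C.1}$$

Let $\sigma=\sum_{d\ge0}\theta^d\beta(d)$, which is finite and at least one. If (C.1) fails for all $d<\rho$, iterating the reverse inequalities gives
$$\|u_i\|^2\le\theta^\rho e(B_\rho(i))+\sigma a^2.\tag{C.2}$$
This iteration is Widman's hole-filling device [13]. A related comparison with the zero control appears in [11].

For an optimal control, (C.1) fails for every $d$. Letting $\rho\to\infty$ gives
$$\|u_i\|_{L^2(\tau,T)}\le\sqrt\sigma\,a\quad\text{for every }i.\tag{C.3}$$

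**Step 2: iterates.** Set
$$M=b\sqrt{2\sigma},\qquad \eta=\min\{1/(2L(2M)),\,1/b\},$$
and choose $\rho\ge1$ with $\theta^\rho\beta(\rho)\le1/8$. Let $\mathcal K=\{u:\|u_i\|\le M\text{ for all }i\}$. This set contains $0$ and, by (C.3), it contains $u^*$.

Suppose $u^k\in\mathcal K$. Then $\|v_i^k\|\le2M$ by (A.1), and (A.2) gives the descent inequality (B.1). Resets never increase any $\|v_j\|$. If (9) failed for all $d<\rho$ at some agent $i$, then (C.2) with $a=b$ would give
$$\|v_i\|^2\le4M^2\theta^\rho\beta(\rho)+\sigma b^2\le M^2.$$
So every agent with $\|v_i\|>M$ at its turn finds a radius, and its own control is set to zero.

For agents of the same color, the balls $B_\rho(i)$ are disjoint. Their simultaneous resets can therefore be carried out one after another without changing any test, and each lowers the cost by Step 1. Consequently,
$$u^{k+1}\in\mathcal K,\qquad G_k-G_{k+1}\ge\tfrac\eta2\|r^k\|^2.\tag{C.4}$$
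This holds from any starting control in $\mathcal K$.

**Step 3: companions.** Let $u\in\mathcal K$, and consider its companion $(X,P,U)$ on its maximal interval within $[0,T]$. Put $a(t)=\max\{1,|X(t)|_{\max}\}$, so that $a(T)\le L(M)$.

By Lemma 2, the companion is optimal from $X(\tau)$ for every $\tau$ in this interval. Hence (C.3) gives $\|U_i\|_{L^2(\tau,T)}\le\sqrt\sigma\,a(\tau)$.

Let $h=1/(16b^2\sigma)$ and $\tau\le s\le\min\{\tau+h,T\}$. Integrating (1) backward from $s$ gives
$$|X_i(\tau)|\le e^{bh}\big[a(s)+bh+b\sqrt{h\sigma}\,a(\tau)\big]\le4a(s)+\tfrac12a(\tau).$$
Thus $a(\tau)\le8a(s)$, and so $a\le8^{\lceil T/h\rceil}L(M)$ on the whole maximal interval. Every restriction of the companion to $[\tau,T]$ is therefore $\bar M$-bounded, with
$$\bar M=\sqrt\sigma\,8^{\lceil T/h\rceil}L(M)\ge M.$$
By (A.1), $P$ is bounded as well. The companion therefore exists on $[0,T]$. Lemma 5 now applies, with the bound $\bar M$, to every $u\in\mathcal K$, however large its residual.

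**Step 4: part (i).** If $|\xi|_{\max}\le\bar M$, then $\nabla V(0,\xi)$ is the initial costate of the optimal arc from $\xi$. By (C.3) and (A.1), each of its $N$ blocks is bounded by $C$. Hence $\omega\le C\sqrt N$ in Lemma 5. Also $\|r\|\le C\sqrt N$ on $\mathcal K$, by (A.1). The first inequality in (A.5) becomes
$$J(u)-J^*\le C\sqrt N\,\|r\|\qquad(u\in\mathcal K).$$
Combining this with (C.4), as in (B.3), gives $1/G_{k+1}-1/G_k\ge\eta/(2C^2N)$ while the gaps are positive. Summing proves (10).

**Step 5: part (ii).** Now $\omega\le KL(\bar M)\|r\|$. From here on, constants may also depend on $K$. By (A.5), on $\mathcal K$,
$$J(u)-J^*\le C\|r\|^2,\qquad\|u-u^*\|\le C\|r\|.$$
By (B.1), we also have $\|r\|^2\le(2/\eta)(J(u)-J^*)$. Together with (C.4), these give $q_0\in(0,1)$ such that every run $(\tilde u^k)$ of Rule B from any $\tilde u^0\in\mathcal K$ satisfies
$$\|\tilde u^k-u^*\|^2\le C\big(J(\tilde u^k)-J^*\big)\le Cq_0^k\big(J(\tilde u^0)-J^*\big).\tag{C.5}$$

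It remains to remove the initial gap, which can be of order $N$. Fix $i$ and $k$. Let $\tilde u^0$ equal zero on $B_{\nu k}(i)$ and $u^*$ elsewhere. Then $\tilde u^0\in\mathcal K$, and (A.2) at the optimal arc gives
$$J(\tilde u^0)-J^*\le L(M)\|\tilde u^0-u^*\|^2\le L(M)M^2\beta(\nu k).$$
In one iteration, the new control of an agent depends only on the old controls within distance $\nu$. Since $\tilde u^0$ and $u^0$ agree on $B_{\nu k}(i)$, it follows that $\tilde u_i^k=u_i^k$. Hence (C.5) yields
$$\|u_i^k-u_i^*\|^2\le C\beta(\nu k)\,q_0^k.$$
Because $\beta$ is subexponential, the right side decays geometrically, uniformly in $i$ and $N$. Lemma 7 gives the bound on $E_k$. Finally, (A.2) gives $G_k/N\le L(M)\max_i\|u_i^k-u_i^*\|^2$. This proves (11).

**Step 6: part (iii).** We adapt the classical principle that solvability in both time directions gives two-sided second-order bounds [18], keeping track of the dependence on $N$. Constants in this step depend only on $(b,\beta,T,\delta)$. Lemmas 2 and 3 and the arguments of Steps 1 and 3 apply on the horizon $[-\delta,T]$.

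Let $y$ and $y+\xi$ lie in $\Omega=\{|\cdot|_{\max}<\bar M+1\}$. By (C.3) and (A.1), the optimal arc from $y$ at time zero has $|x(T)|_{\max}\le C$. By the argument of Step 3, it extends to a $C$-bounded optimal extremal $(X,P,U)$ on $[-\delta,T]$.

On $[-\delta,0]$, the path $Y=X+(1+t/\delta)\xi$ joins $X(-\delta)$ to $y+\xi$. It is generated by the control
$$\tilde U_i=U_i+g_i(Y_i)^+\big[\xi_i/\delta+f_i(X_i)-f_i(Y_i)+(g_i(X_i)-g_i(Y_i))U_i\big],$$
where $g_i^+=g_i'(g_ig_i')^{-1}$ has norm at most $\sqrt b$. Put $\tilde U=U$ on $[0,T]$. Then $\|\tilde U_i-U_i\|\le C|\xi_i|$, so the new arc is also $C$-bounded.

Let $c$ be its cost on $[-\delta,0]$. Applying (A.2) at the extremal, and then (7), gives
$$c+J(y+\xi,U)\le V(-\delta,X(-\delta))+C|\xi|^2\le c+V(0,y+\xi)+C|\xi|^2.$$
Thus $0\le J(y+\xi,U)-V(0,y+\xi)\le C|\xi|^2$. Expanding $J(y+\xi,U)$ by (A.2) and (6), we obtain
$$|V(0,y+\xi)-V(0,y)-\nabla V(0,y)'\xi|\le C|\xi|^2.$$
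On compact subsets of $\Omega$, sufficiently fine mollifications of $V(0,\cdot)$ satisfy the same inequality, so their Hessians have norm at most $2C$. Since $\Omega$ is convex, passing to the limit shows that $\nabla V(0,\cdot)$ is $2C$-Lipschitz on $\Omega$. This proves (iii). ∎
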